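# Escaping from Heavily Constrained Saddles in Random Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a quadratic function can be decreased at the apex of a polyhedral cone is NP-hard, and the escape algorithm of Avdiukhin and Yaroslavtsev pays a factor $2^k$ for $k$ constraints. We show that the difficulty lies in the alignment of the cone with the Hessian. Take any Hessian of norm at most $L$ and any closed convex cone in $\mathbb R^d$, and rotate the cone at random. With high probability, a descent method using $\mathrm{poly}(d)$ projections finds a feasible direction whose curvature is within $O(L\sqrt{\log d/d})$ of the optimum, for any number of constraints. We also treat the case when the Hessian and the hyperplanes are worst-case and only the feasible side of each hyperplane is random. Up to inverse polynomial errors, the method then escapes with at least half the probability that an escape exists.

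## 1 Introduction

Gradient methods leave unconstrained strict saddle points in polynomial time [GHJY15]. Under inequality constraints the difficult points are corners, where the gradient vanishes and many constraints are tight. Let $f(x)=\frac12x^\top Mx$, where $M$ is symmetric and $\|M\|\le L$. Let $S\subseteq\mathbb R^d$, $d\ge2$, be a closed convex cone, for example $S=\{x\mid A_i^\top x\le0,\ i\in[k]\}$. The best curvature available at the origin is
$$\lambda^\star(S)=\min\{x^\top Mx\mid x\in S,\ \|x\|=1\}.$$

**Definition 1.1 ([AY22]).** The origin is a $(\delta,r)$-*quadratic corner saddle point* (QCSP) if $f(x)<-\delta$ for some $x\in S$ with $\|x\|\le r$. Equivalently, $\lambda^\star(S)<-2\delta/r^2$.

Recognizing such points is NP-hard [MK87]. The HOUDINI algorithm of Avdiukhin and Yaroslavtsev [AY22] escapes from them by trying, for every $\mathcal I\subseteq[k]$, a bottom eigenvector of $M$ on the subspace
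$$\mathcal A_{\mathcal I}=\{x\mid A_i^\top x=0\text{ for }i\in\mathcal I\}.$$
This takes polynomial time when $k=O(\log d)$.

These candidates depend on the hyperplanes but not on which side of each is feasible. So the same $2^k$ eigenvectors serve all $2^k$ corners
$$S_s=\{x\mid s_iA_i^\top x\le0\text{ for }i\in[k]\},\qquad s\in\{\pm1\}^k.$$
That is one eigenvector per corner, which suggests a question.

> *If the Hessian and the constraints are worst-case, but the corner is placed at random, can one escape in polynomial time?*

### 1.1 Our Contribution

We count real arithmetic operations, Gaussian samples and Euclidean projections onto $S$. For a polyhedral cone, a projection is a convex quadratic program. The matrix $M$ can be read with $d$ gradient calls.

Our main result places the corner by a random rotation.

**Theorem 1.2 (Random rotation).** There are an absolute constant $c$ and a randomized algorithm using $\mathrm{poly}(d)$ operations with the following property. Let $\|M\|\le L$, let $S_0\ne\{0\}$ be any closed convex cone, and let $S=US_0$ for a uniformly random orthogonal matrix $U$. For every $1\le t\le\sqrt d$, with probability at least $1-d^ce^{-t^2/2}$ the algorithm returns a unit vector $x\in S$ with
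$$x^\top Mx\le\lambda^\star(S)+\frac{cLt}{\sqrt d}.$$

Take $t=\Theta(\sqrt{\log d})$, and suppose that $\delta/(Lr^2)$ exceeds a large multiple of $\sqrt{\log d/d}$. Then with high probability, either the origin is not a $(\delta,r)$-QCSP or $f(rx)<-\delta/2$. The number of constraints does not appear. The theorem covers independent Gaussian constraints with an arbitrary Hessian, and an arbitrary cone with any orthogonally invariant random Hessian.

**Remark 1.3 (Worst-case hardness).** Without the rotation this accuracy is NP-hard, even for the orthant. Given an $n$-vertex graph with adjacency matrix $H$ and an integer $\alpha\in[n]$, let $M=(\alpha-\frac12)(I+H)-\mathbf 1\mathbf 1^\top$. If there is an independent set of size $\alpha$, then $\lambda^\star\le-\frac12$. Otherwise $\lambda^\star\ge0$ by [MS65]. Since $\|M\|\le2n^2$, padding with zeros to $d=n^5$ makes $L\sqrt{\log d/d}=o(1)$.

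Our second result randomizes only the $k$ signs.

**Theorem 1.4 (Random orientation).** Let $\|M\|\le L$, let $A_1,\dots,A_k$ be any nonzero vectors, and let $s\in\{\pm1\}^k$ be uniform. Given $\lambda\in[-L,L]$, put $p=\Pr[\lambda^\star(S_s)<\lambda]$. Let $p_1$ be the fraction of sets $\mathcal I$ for which the form $M$ on $\mathcal A_{\mathcal I}$ has exactly one eigenvalue below $\lambda$. For all $\varepsilon,\eta\in(0,1)$, an algorithm using $\mathrm{poly}(d,k,1/\varepsilon,1/\eta)$ operations returns a unit vector $x\in S_s$ with $x^\top Mx\le\lambda+\varepsilon L$ with probability at least
$$\max\{p/2,\ p-p_1\}-\eta.$$

No conditioning or general position of the constraints is assumed. We do not know whether $p/2$ can always be improved to $p$. The loss disappears when the bottom eigenvalue on $\mathcal A_{\mathcal I}$ is concentrated, as in the following case.

**Corollary 1.5.** Let $d$ be large, let $k\le1.9d$, and let the $A_i$ have independent uniform $\pm1$ entries. For every $M$, with probability at least $0.99$, a polynomial-time algorithm finds a unit vector $x\in S$ with $x^\top Mx\le\lambda^\star(S)+O(L/\sqrt d)$.

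### 1.2 Related Work

**Worst-case constrained saddles.** The methods of [NLR18, AY22] account for all feasible directions and are exponential in $k$. Polynomial bounds are known when curvature is tested only on the null space of the active constraints [LRYHH20]. That test accepts the apex of every pointed cone.

One can also restrict the spectrum. Copositivity on a polyhedral cone is tractable with one negative eigenvalue [CCHP17] and co-NP-complete with two [SQP26]. A similar dichotomy holds for local minimization [KPP26]. We restrict neither $k$ nor the spectrum.

**Random quadratic forms on cones.** The closest work is by Montanari and Richard [MR14]. For the orthant and Gaussian Wigner or covariance matrices, their message passing algorithm asymptotically reaches any fixed fraction of the optimum in nearly linear time. They also allow a spike aligned with the cone, which Theorem 1.2 does not. Estimation of such a spike in general cones is studied in [DMR14].

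Theorem 1.2 extends the unspiked guarantee of [MR14] to every spectrum and every cone, with a vanishing non-asymptotic error, at a larger polynomial cost. The natural semidefinite relaxation has a constant gap already for Wigner matrices on the orthant [BKW21].

**Sources of the techniques.** Random signs, and the fact that each basis is optimal for one sign pattern, come from the average-case analysis of the simplex method [AM85, Tod86]. Comparing a rotated cone with a random subspace is a theme of conic integral geometry [ALMT14, MT14]. Random linear terms are used in [FL14] to simplify the landscape of a quadratic form, and in [LRYHH20] to remove degeneracy. Our potential is a smoothed version of Toland's dual [Tol78].

### 1.3 Technical overview

We fix a target curvature, add a Gaussian linear term, and descend on a smooth unconstrained potential. If the iterates move far away, they reveal a feasible direction that nearly meets the target. Otherwise they stop at an approximate local minimum, which we call a *trap*. We do not follow the trajectory. Instead, we bound the probability that a trap exists.

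**Random orientation (Section 2).** A trap can only come from a subspace $\mathcal A_{\mathcal I}$ on which the target cannot be beaten. Each such subspace traps about one corner. Each of the other subspaces accounts for at most two corners with an escape. Comparing the two counts gives Theorem 1.4.

**Random rotation (Section 3).** A general cone may have arbitrarily many thin faces, so we replace the count by an integral of Kac–Rice type. A convexity property of the determinant turns the smoothed cone into a mixture of subspaces. The algorithm then does nearly as well as on a random subspace whose dimension is the squared Gaussian width of the cone. A count of HOUDINI's candidates shows that the optimum is not much better.

**Notation.** We maximize the form $B=I-M/(2L)$, whose eigenvalues lie in $[\frac12,\frac32]$. For a cone or subspace $S$, let
$$\Lambda(S)=\max\{x^\top Bx\mid x\in S,\ \|x\|=1\},\qquad\Lambda(\{0\})=0.$$
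An error $\epsilon$ for $B$ is an error $2L\epsilon$ for $M$. We write $\Pi$ for the projection onto the feasible cone and $P_E$ for the projection onto a subspace $E$. The vectors $g$ and $\xi$ are standard Gaussian, with density $\varphi$. The open ball with center $z$ and radius $\nu$ is $\mathcal B(z,\nu)$.

## 2 Random Orientation Case

Both theorems use the same subroutine. For a level $\ell\in[\frac14,\frac32]$ let $C=\ell B^{-1}$, so that $\frac16I\preceq C\preceq3I$. Define
$$\Psi(z)=\tfrac12z^\top Cz+g^\top z-\tfrac12\mathbb E_\xi\|\Pi(z+\sigma\xi)\|^2.$$
Put $\bar\Pi(z)=\mathbb E_\xi\Pi(z+\sigma\xi)$ and let $D(z)$ be its Jacobian. Then
$$\nabla\Psi(z)=Cz-\bar\Pi(z)+g,\qquad\nabla^2\Psi(z)=C-D(z).$$

**Algorithm 1: Descend$(\ell)$**, with parameters $G,R,\sigma,\kappa$.

1. Sample $g$ and give up if $\|g\|>G$. Set $z\gets0$.
2. While $\|z\|\le R$:
   - Estimate $\nabla\Psi(z)$ by $v$ and $\nabla^2\Psi(z)$ by a symmetric $H$, each with error at most $\kappa^2\sigma/100$.
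   - If $\|v\|>\kappa/2$, set $z\gets z-\kappa v/(10\|v\|)$ and start the next iteration.
   - Compute a unit $y$ with $y^\top Hy\le\lambda_{\min}(H)+\kappa/4$ and $v^\top y\le0$.
   - If $y^\top Hy<-\kappa/2$, set $z\gets z+\kappa\sigma y/2$. Otherwise give up.
3. Return $\Pi z/\|\Pi z\|$.

**Definition 2.1 (Trap).** A *trap* is a point $z$ with $\|z\|\le R$, $\|\nabla\Psi(z)\|\le\kappa$ and $D(z)\preceq C+\kappa I$.

The three lemmas below are proved in Appendix B.

**Lemma 2.2 (Escape).** Let $G\ge1$, $R>18G$, $\kappa\le1$ and $\sigma\le1/\sqrt d$. Algorithm 1 can be run in $\mathrm{poly}(d,R,1/\sigma,1/\kappa,\log(1/\zeta))$ operations so that all its estimates are accurate with probability at least $1-\zeta$. If they are accurate, $\|g\|\le G$, and no trap exists, it returns a unit $x\in S$ with $x^\top Bx\ge\ell-27G/R$.

Let $u(\ell)$ be the fraction of sets $\mathcal I\subseteq[k]$ with $\Lambda(\mathcal A_{\mathcal I})>\ell$. Let $u_1(\ell)\le u(\ell)$ be the fraction for which the form $B$ on $\mathcal A_{\mathcal I}$ has exactly one eigenvalue above $\ell$.

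**Lemma 2.3 (Corners with a trap).** Let $\epsilon\le\frac14$ and $\eta\le1$. Set $\nu=\eta/(40k)$, $\sigma=\nu\epsilon/(4\sqrt d)$ and $\kappa=\nu\epsilon/8$. For every $R\ge1$,
$$\Pr_{s,g}[S_s\text{ has a trap}]\le1-u(\ell+\epsilon)+\eta/3.$$

**Lemma 2.4 (Corners with an escape).** For $\ell>0$, we have $\Pr_s[\Lambda(S_s)>\ell]\le u(\ell)+u_1(\ell)$.

**Proof of Theorem 1.4.** Put $\ell_0=1-\lambda/(2L)$ and $\epsilon=\varepsilon/4$. Run Descend$(\ell_0-\epsilon)$ with $\sigma,\kappa$ from Lemma 2.3 and
$$G=\sqrt{3d/\eta},\qquad R=27G/\epsilon,\qquad\zeta=\eta/3.$$
By Markov's inequality, $\Pr[\|g\|>G]\le\eta/3$. By Lemmas 2.2 and 2.3, with probability at least $u(\ell_0)-\eta$ the output satisfies $x^\top Bx\ge\ell_0-2\epsilon$. This is the same as $x^\top Mx\le\lambda+\varepsilon L$. Finally, Lemma 2.4 gives $p\le u(\ell_0)+p_1\le2u(\ell_0)$. ∎

## 3 Main result

We now prove Theorem 1.2, deferring the lemmas to Appendix C. We may assume that $d$ is large, since increasing $c$ makes the statement vacuous for bounded $d$.

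**Algorithm 2.**

1. Project $d$ Gaussian vectors onto $S$. Let $x_0$ be the first nonzero projection, normalized.
2. For each $\ell\in[\frac14,\frac32]\cap\frac1d\mathbb Z$, run Descend$(\ell)$ with
$$G=2\sqrt d,\quad R=d,\quad\sigma=d^{-12},\quad\kappa=d^{-28},\quad\zeta=e^{-d}.$$
3. Among the vectors found, return one that maximizes $x^\top Bx$.

For the analysis, change coordinates by $U^\top$. This maps traps to traps and leaves the Gaussian vectors independent of $U$. Thus $S$ is now fixed, and $B$ is a uniformly random orthogonal conjugate of a fixed matrix.

### 3.1 Comparison with a random subspace

Let $\Lambda_j=\Lambda(E)$ for a fixed $j$-dimensional subspace $E$. Its law depends only on $j$. Put
$$w=\mathbb E\|\Pi g\|\in(0,\sqrt d],\qquad m=\mathbb E\Lambda_{\lceil w^2\rceil}.$$

**Lemma 3.1.** There is an absolute constant $c_1$ such that, for $\Delta=c_1t/\sqrt d$ and $1\le j\le d$:

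1. If $\sqrt j\ge w-t-3$, then $\Pr[\Lambda_j\le m-\Delta]\le e^{-t^2/2}$.
2. If $\sqrt j\le w+t+3$, then $\Pr[\Lambda_j\ge m+\Delta]\le e^{-t^2/2}$.

**Lemma 3.2.** $\Pr[\Lambda(S)>m+\Delta]\le6e^{-t^2/2}$.

### 3.2 Absence of traps

The following estimate is the core of the proof. Its polynomial factor does not depend on the cone.

**Lemma 3.3.** With the parameters of Algorithm 2, for every $\ell\in[\frac14,\frac32]$,
$$\Pr_{B,g}[\text{a trap exists}]\le d^{O(1)}\sum_{j=0}^d\Pr\big[\Lambda_j\le\ell+\tfrac1d\big]\cdot\Pr\big[\|\Pi g\|\le\sqrt j+2\big].$$

**Proof of Theorem 1.2.** By Lemma 3.2, it suffices to find a vector of value at least $m-O(t/\sqrt d)$. Since $S$ contains a ray, $x_0$ exists with probability at least $1-2^{-d}$. It is independent of $B$, so its value has the law of $\Lambda_1$.

If $w\le t+3$, then $x_0$ suffices by Lemma 3.1. It also suffices if $m-\Delta\le\frac12$, since every unit vector has value at least $\frac12$.

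Otherwise, consider a grid level with
$$m-\Delta-\tfrac2d\le\ell\le m-\Delta-\tfrac1d.$$
We bound each summand in Lemma 3.3. If $\sqrt j\ge w-t-3$, then $j\ge1$ and the first factor is at most $e^{-t^2/2}$ by Lemma 3.1. If not, then $\sqrt j+2<w-t$, and the second factor is at most $e^{-t^2/2}$ by Fact A.2.

Hence a trap exists with probability at most $d^{O(1)}e^{-t^2/2}$. Also $\Pr[\|g\|>2\sqrt d]\le e^{-d/2}$. By Lemma 2.2, with the required probability this run returns a vector of value at least $\ell-54/\sqrt d$. ∎

## 4 Conclusion

For the corner problem, a random rotation removes the exponential dependence on the number of constraints, whatever the cone and the Hessian. Random signs alone remove it at the cost of a factor of at most two in the success probability.

Whether that factor can be avoided remains open. Our results also concern a single corner: later iterates of an optimizer depend on the constraints, so the theorems cannot simply be applied again. Finally, the exponents in our running time are large, and we have not tried to reduce them.

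## A Standard Facts

**Fact A.1 (Projections).** The maps $\Pi$ and $\mathrm{id}-\Pi$ are 1-Lipschitz, and $\Pi$ is the gradient of the convex function $\frac12\|\Pi z\|^2$. Moreau's decomposition gives $\Pi z\perp z-\Pi z$ and
$$\Pi\big(\alpha\Pi z+\beta(z-\Pi z)\big)=\alpha\Pi z\qquad(\alpha,\beta\ge0).\tag{1}$$
Moreover, $0\preceq D(z)\preceq I$, the map $D$ is $(1/\sigma)$-Lipschitz in operator norm, and
$$\|\bar\Pi(z)-\Pi z\|,\quad\|(I-D(z))\Pi z\|,\quad\|D(z)(z-\Pi z)\|\quad\text{are at most }\sigma\sqrt d.\tag{2}$$

*Proof of the last sentence.* At $z'=z+\sigma\xi$, the Jacobian $J$ of $\Pi$ exists almost surely and satisfies $0\preceq J\preceq I$. Gaussian integration by parts gives
$$D(z)=\mathbb EJ=\sigma^{-1}\mathbb E\big[\Pi(z+\sigma\xi)\xi^\top\big],\tag{3}$$
which implies the Lipschitz bound. Differentiating (1) gives $(I-J)\Pi z'=0$ and $J(z'-\Pi z')=0$. Both $\Pi z'$ and $z'-\Pi z'$ are within $\sigma\|\xi\|$ of their values at $z$, so (2) follows. ∎

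**Fact A.2 (Concentration).** If $\chi$ is 1-Lipschitz on $\mathbb R^d$, each tail of $\chi(g)-\mathbb E\chi(g)$ beyond $t$ has probability at most $e^{-t^2/2}$. If $\chi$ is 1-Lipschitz on $SO(d)$ in Frobenius norm and $U$ is uniform, the same holds beyond $c_0t/\sqrt d$, for an absolute constant $c_0$ [Mec19, Chapter 5].

**Fact A.3 (Restriction to a subspace).** Let $E$ be a subspace.

1. For $\ell>0$, we have $P_E\preceq\ell B^{-1}$ if and only if $\Lambda(E)\le\ell$.
2. Let $\dim E\ge2$ and let $x$ be a top unit eigenvector of the form $B$ on $E$. Let $\mathrm{sp}(E)\le1$ be the difference between its extreme eigenvalues. For every unit $y\in E$,
$$0\le\Lambda(E)-\Lambda(E\cap y^\perp)\le(x^\top y)^2\,\mathrm{sp}(E).$$

*Proof.* For the first part, $\|B^{1/2}P_EB^{1/2}\|=\|P_EBP_E\|$. For the second, $E\cap y^\perp$ contains a unit vector $x\cos\vartheta+x'\sin\vartheta$, where $x'\in E$ is a unit vector orthogonal to $x$ and $\sin^2\vartheta=(x^\top y)^2$. The cross term $x^\top Bx'$ vanishes. ∎

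**Fact A.4 (Cells).** Consider finitely many hyperplanes and an open convex set $O$. The number of open cells meeting $O$ is at most the number of subfamilies, including the empty one, whose normals are independent and whose intersection meets $O$.

This follows by induction. A new hyperplane $H$ adds one cell for each cell of the arrangement induced on $O\cap H$.

## B Missing Proofs from Section 2

### Proof of Lemma 2.2

By (3), the derivatives of $\Psi$ can be estimated from samples of
$$\Pi(z+\sigma\xi)-\Pi z\quad\text{and}\quad\sigma^{-1}\big(\Pi(z+\sigma\xi)-\Pi z\big)\xi^\top.$$
These have norms at most $\|\xi\|$ and $\|\xi\|^2$. An entrywise median of means therefore gives the required accuracy at polynomial cost.

Suppose the estimates are accurate. Since $\nabla^2\Psi\preceq3I$, a gradient step changes $\Psi$ by at most $(-0.049+0.015)\kappa^2$. Since $\nabla^2\Psi$ is $(1/\sigma)$-Lipschitz, a curvature step changes it by at most
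$$\kappa^3\sigma^2\Big(\frac1{200}-\frac{0.49}8+\frac1{48}\Big).$$
So every step decreases $\Psi$ by at least $\kappa^3\sigma^2/30$. Steps have length at most 1, and $|\Psi|=O(R^2)$ on the ball of radius $R+1$. Hence there are $O(R^2/(\kappa^3\sigma^2))$ steps, and we cut off every run at this bound.

If the algorithm gives up inside the loop, the current point is a trap. Otherwise it reaches $\|z\|>R$ with $\Psi(z)\le\Psi(0)\le0$. Put $x=\Pi z$. By smoothness, $\mathbb E\|\Pi(z+\sigma\xi)\|^2\le\|x\|^2+\sigma^2d$. Therefore
$$\|x\|^2\ge z^\top Cz-2G\|z\|-1\ge(1-18G/R)\,z^\top Cz>0.$$
By Cauchy–Schwarz,
$$\|x\|^4=(x^\top z)^2\le(x^\top C^{-1}x)(z^\top Cz).$$
Since $C^{-1}=B/\ell$, we get $x^\top Bx/\|x\|^2\ge\ell(1-18G/R)\ge\ell-27G/R$. ∎

### Proof of Lemma 2.3

**Penalized projections.** To handle dependent constraints, we approximate the projection onto $S_s$ by
$$\Pi^\gamma_s(z)=\arg\min_x\ \tfrac12\|x-z\|^2+\tfrac\gamma2\sum_i\max(s_iA_i^\top x,0)^2.$$
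This is used only in the analysis. It is a proximal map, so it is 1-Lipschitz with positive semidefinite Jacobian. Define $D^\gamma_s(z)$ from it by (3), and let
$$J_{\mathcal I}=\Big(I+\gamma\sum_{i\in\mathcal I}A_iA_i^\top\Big)^{-1}.$$

As $\gamma\to\infty$, we have $\Pi_s^\gamma\to\Pi$, $D_s^\gamma\to D$ and $J_{\mathcal I}\to P_{\mathcal A_{\mathcal I}}$. The first two limits are uniform on $\|z\|\le R$, because the maps are uniformly Lipschitz. Fix $\gamma$ so that all three errors are at most $\kappa$, for all $s$ and $\mathcal I$. Then fix $C'$ with $\|C'-C\|\le\kappa/R$ such that every $N_{\mathcal I}=C'-J_{\mathcal I}$ is invertible. Note that $\|N_{\mathcal I}\|\le4$.

Consider the open sets
$$Z_{\mathcal I,s}=\{z\mid s_iA_i^\top J_{\mathcal I}z>0\text{ for }i\in\mathcal I,\ \ s_iA_i^\top J_{\mathcal I}z<0\text{ for }i\notin\mathcal I\}.$$
By the optimality condition, $\Pi^\gamma_s(z)=J_{\mathcal I}z$ on $Z_{\mathcal I,s}$.

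For fixed $s$, the closures of these sets cover $\mathbb R^d$. Indeed, for $z$ outside finitely many hyperplanes, we can take $\mathcal I$ to be the set of constraints violated by $\Pi_s^\gamma(z)$.

For fixed $\mathcal I$, the nonempty sets $-N_{\mathcal I}Z_{\mathcal I,s}$ are the distinct cells of an arrangement of $k$ hyperplanes through the origin. Let $n_{\mathcal I}\ge1$ be the number of these cells that meet $\mathcal B(g,5\nu)$. A subspace of codimension $j$ meets this ball with probability at most $(5\nu)^j$. By Fact A.4,
$$\mathbb E\,n_{\mathcal I}\le(1+5\nu)^k\le1+\eta/6.\tag{4}$$

**Charging a trap to a subset.** Let $z$ be a trap for $S_s$. Choose $\mathcal I$ such that $z$ lies in the closure of $Z_{\mathcal I,s}$, and charge $s$ to $\mathcal I$. By (2),
$$\|N_{\mathcal I}z+g\|\le3\kappa+\sigma\sqrt d<\nu.$$
Thus $-N_{\mathcal I}$ maps $\mathcal B(z,\nu)$ into $\mathcal B(g,5\nu)$, and the cell of $s$ is counted by $n_{\mathcal I}$. So at most $n_{\mathcal I}$ sign vectors are charged to $\mathcal I$.

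Suppose also that $n_{\mathcal I}=1$. Then $\mathcal B(z,\nu)$ lies in the closure of $Z_{\mathcal I,s}$. Since $\Pr[\sigma\|\xi\|\ge\nu]\le\epsilon^2/16$, we get $D_s^\gamma(z)\succeq(1-\epsilon^2/16)J_{\mathcal I}$. The trap condition and $I\preceq\frac32B^{-1}$ now give
$$P_{\mathcal A_{\mathcal I}}\preceq C+(3\kappa+\epsilon^2/16)I\preceq(\ell+\epsilon)B^{-1}.$$
By Fact A.3, $\Lambda(\mathcal A_{\mathcal I})\le\ell+\epsilon$.

When $n_{\mathcal I}\ge2$, we use $n_{\mathcal I}\le2(n_{\mathcal I}-1)$. Hence the number of $s$ with a trap is at most
$$2^k\big(1-u(\ell+\epsilon)\big)+2\sum_{\mathcal I}(n_{\mathcal I}-1).$$
Divide by $2^k$, take expectations and apply (4). ∎

### Proof of Lemma 2.4

Let $b_0$ count connected components. For a semialgebraic set $Y$ and a hyperplane $H$ with closed sides $H^\pm$, we have the Mayer–Vietoris inequality
$$b_0(Y\cap H^+)+b_0(Y\cap H^-)\le b_0(Y)+b_0(Y\cap H).$$
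To see this, form a bipartite graph whose vertices are the components of $Y\cap H^\pm$ and whose edges are the components of $Y\cap H$. The components of this graph partition $Y$ into finitely many relatively closed sets, so there are at most $b_0(Y)$ of them. The number of vertices is at most the number of components plus the number of edges.

Apply the inequality to each of the $k$ hyperplanes in turn, starting with $Y=\{x\mid x^\top Bx>\ell\|x\|^2\}$. This gives
$$\sum_sb_0(Y\cap S_s)\le\sum_{\mathcal I}b_0(Y\cap\mathcal A_{\mathcal I}).$$
The left side is at least the number of $s$ with $\Lambda(S_s)>\ell$.

If $B$ has $n$ eigenvalues above $\ell$ on $\mathcal A_{\mathcal I}$, then $Y\cap\mathcal A_{\mathcal I}$ deformation retracts to $\mathbb R^n\setminus\{0\}$. It has no components for $n=0$, two for $n=1$, and one for $n\ge2$. So the right side equals $2^k(u(\ell)+u_1(\ell))$. ∎

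### Proof of Corollary 1.5

Let $X=\Lambda(\mathcal A_{\mathcal I})$, where both the constraints and $\mathcal I$ are random. Fix $i$, and let $E=\mathcal A_{\mathcal I\setminus\{i\}}$, with top eigenvector $x$. Then $A_i$ is independent of $E$ and $x$.

By Hoeffding's inequality and the Hanson–Wright inequality, $\dim E\ge d/40$ and $\|P_EA_i\|^2\ge d/80$, except with probability $e^{-\Omega(d)}$. In that case Fact A.3 gives
$$0\le\Lambda(E)-X\le80(A_i^\top x)^2/d.$$
Since $\mathbb E(A_i^\top x)^4\le3$, we get $\mathbb E(\Lambda(E)-X)^2=O(d^{-2})$. The Efron–Stein inequality yields $\operatorname{Var}X=O(1/d)$. Hence $\Pr[|X-\mu|\ge\Delta']\le10^{-3}$, where $\mu=\mathbb EX\ge\frac12-o(1)$ and $\Delta'=O(1/\sqrt d)$.

Flipping signs preserves the law of the constraints. So we may average Lemmas 2.3 and 2.4 over them, using $\mathbb E\,u(\ell)=\Pr[X>\ell]$. Lemma 2.4 gives $\Pr[\Lambda(S)>\mu+\Delta']\le0.002$.

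Run Descend as in the proof of Theorem 1.4, with $\epsilon=1/d$ and $\eta=10^{-3}$, at all levels in $[\frac14,\frac32]\cap\frac1d\mathbb Z$. Consider the largest level with $\ell+\epsilon\le\mu-\Delta'$. That run reaches the value $\mu-\Delta'-3/d$ with probability at least $0.998$. ∎

## C Missing Proofs from Section 3

### Proof of Lemma 3.1

We may fix $B$ and view $\Lambda_j$ as $\Lambda(UE)$, with $U$ uniform in $SO(d)$. This is a 3-Lipschitz function of $U$. By Fact A.2, it suffices to prove
$$0\le\mathbb E\Lambda_j-\mathbb E\Lambda_i=O\Big(\frac{\sqrt j-\sqrt i}{\sqrt d}\Big)\qquad(1\le i\le j\le d).\tag{5}$$

For a unit $y\in E$, the value $(Uy)^\top B(Uy)$ has mean $\operatorname{tr}B/d$ and is 3-Lipschitz in $U$. A union bound over a $\frac14$-net of size $9^j$ gives $\mathbb E\,\mathrm{sp}(UE)=O(\sqrt{j/d})$.

A uniform hyperplane inside $UE$ is a uniform subspace of dimension $j-1$. So for $j\ge2$, Fact A.3 gives
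$$0\le\mathbb E\Lambda_j-\mathbb E\Lambda_{j-1}\le\frac{\mathbb E\,\mathrm{sp}(UE)}j=O\Big(\frac1{\sqrt{jd}}\Big).$$
Summing proves (5). ∎

### Proof of Lemma 3.2

First let $S'\subseteq S$ be a polyhedral cone, with projection $\Pi'$. For a face $F$ of $S'$, let $v_F=\Pr[\Pi'g\in\operatorname{relint}F]$. These numbers sum to 1. We claim that for $\ell>0$,
$$\Pr[\Lambda(S')>\ell]\le2\sum_{F:\,\dim F\ge1}v_F\Pr[\Lambda_{\dim F}\ge\ell].\tag{6}$$
To prove this, we may assume that $B$ has an orthogonally invariant density. Indeed, we can add an independent GOE matrix and then let its variance tend to zero.

Let $F$ have span $E$ and normal cone $N_F\subseteq E^\perp$. A maximizer in $\operatorname{relint}F$ is a local maximizer of the Rayleigh quotient on $E$. It is therefore one of the two top unit eigenvectors $x$ on $E$. The first-order condition also requires $P_{E^\perp}Bx\in N_F$.

Choose one of the two eigenvectors by a fair coin. The law of $B$ is invariant under $O(E)\times O(E^\perp)$. So, given $\Lambda(E)$, the directions of $x$ and $P_{E^\perp}Bx$ are independent and uniform, like those of $P_Eg$ and $P_{E^\perp}g$. (The second vector is almost surely nonzero unless $E^\perp=\{0\}$.) Hence the conditions $x\in\operatorname{relint}F$ and $P_{E^\perp}Bx\in N_F$ hold together with conditional probability $v_F$. A union bound over faces and the two eigenvectors proves (6).

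Given $\Pi'g\in\operatorname{relint}F$, the norm $\|\Pi'g\|$ has the $\chi$ distribution with $\dim F$ degrees of freedom. It is at least $\sqrt{\dim F}-3$ with probability at least $\frac12$. Since $\|\Pi'g\|\le\|\Pi g\|$,
$$\sum_{F:\,\sqrt{\dim F}>w+t+3}v_F\le2\Pr[\|\Pi g\|\ge w+t]\le2e^{-t^2/2}.$$
Lemma 3.1 handles the other faces, so (6) gives $\Pr[\Lambda(S')>m+\Delta]\le6e^{-t^2/2}$. Finally, take increasing polyhedral cones $S'$ whose union is dense in $S$. ∎

### Proof of Lemma 3.3

Recall that $R=d$, $\sigma=d^{-12}$ and $\kappa=d^{-28}$. Set
$$\tau=d^{-2},\qquad\theta=d^{-6},\qquad\nu=d^{-20}.$$
We repeatedly use the following observation, valid for large $d$.

(∗) When a point of norm $O(d)$ moves by $O(\tau)$, the density $\varphi$ changes by a factor of at most 2.

For a symmetric matrix $X$, let $h(X)=\det X$ if $X\succ0$, and $h(X)=0$ otherwise. Put $\Phi(z)=Cz-\bar\Pi(z)$, with Jacobian $N(z)=C-D(z)$. Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$, with $\omega_0=1$.

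**Step 1: From traps to an integral.** Fix $B$. Call a pair $(z,g)$ *marked* if
$$\|z\|\le d+1,\qquad N(z)\succeq-\tfrac\theta2I,\qquad\big\|(N(z)+\theta I)^{-1}(\Phi(z)+g)\big\|\le\nu\big(1+\tfrac1d\big).$$
Let $z_0$ be a trap for $g$, and let $\|z-z_0\|\le\nu$. By Fact A.1,
$$N(z)\succeq-(\kappa+\nu/\sigma)I\succeq-\tfrac\theta2I$$
and
$$\|\Phi(z)+g-N(z)(z-z_0)\|\le\kappa+\nu^2/\sigma=2d^{-28}.$$
The first bound implies $\|(N+\theta I)^{-1}N\|\le1$ and $\|(N+\theta I)^{-1}\|\le2/\theta$. Since $4d^{-28}/\theta\le\nu/d$, the pair $(z,g)$ is marked. So for every $g$ with a trap, the marked points $z$ have volume at least $\omega_d\nu^d$.

For fixed $z$, the marked vectors $g$ form either the empty set or an ellipsoid centered at $-\Phi(z)$. Its diameter is $O(\nu)$ and its volume is at most $e\,\omega_d\nu^d\,h(N(z)+\theta I)$. Fubini's theorem and (∗) give
$$\Pr_g[\text{a trap exists}]\le2e\int_{\|z\|\le d+1}h\big(C+\theta I-D(z)\big)\,\varphi(\Phi(z))\,dz.\tag{7}$$

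**Step 2: Replacing $D(z)$ by a projection.** Fix $z$ and write $D(z)=\sum_i\mu_ie_ie_i^\top$ in an orthonormal eigenbasis. Round $\mu_i$ to 0 if $\mu_i<\theta$, and to 1 if $\mu_i>1-\theta$. Leave the others unchanged, and call the results $\mu_i'$. Let
$$P=\sum_i\iota_ie_ie_i^\top,$$
where the $\iota_i\in\{0,1\}$ are independent with means $\mu_i'$. The law of $P$ does not depend on $B$. Write $q_j(z)=\Pr[\operatorname{rank}P=j]$. We need three properties.

*(a) Always $\|Pz-\Pi z\|\le\tau$.*

The range of $I-P$ is spanned by eigenvectors with $\mu_i\le1-\theta$. The range of $P$ is spanned by eigenvectors with $\mu_i\ge\theta$. By (2), both $(I-P)\Pi z$ and $P(z-\Pi z)$ have norm at most $\sigma\sqrt d/\theta\le\tau/2$.

*(b) $h(C+\theta I-D(z))\le\mathbb E_P\,h(C+2\theta I-P)$.*

The function $h$ is monotone in the semidefinite order, so the extra $\theta I$ pays for the rounding. Next, $a\mapsto h(X-ae_ie_i^\top)$ is convex for every symmetric $X$ (compare [Šve92]). Indeed, if $X$ is positive definite on $e_i^\perp$, this is the positive part of the affine function $\det(X-ae_ie_i^\top)$. Otherwise it is identically zero. Now apply Jensen's inequality to one $\iota_i$ at a time.

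*(c) If $\alpha,\beta>0$ and $d^{-4}\le\alpha/\beta\le d^4$, then*
$$q_j(z)\,\alpha^j\beta^{d-j}\le2\det\big(\alpha D(z)+\beta(I-D(z))\big).$$

Summed over $j$, the left side equals $\prod_i(\alpha\mu_i'+\beta(1-\mu_i'))$. Undoing the rounding costs a factor of at most $(1+\theta d^4)^d\le2$.

Put $C'=C+2\theta I$. By (a) and (2), $\|\Phi(z)-(C'-P)z\|\le2\tau$ whenever $\|z\|\le d+1$. Averaging (7) over $B$ and using (b) and (∗), we obtain
$$\Pr_{B,g}[\text{a trap exists}]\le4e\int_{\|z\|\le d+1}\mathbb E_P\,\psi_P(z)\,dz,\tag{8}$$
where
$$\psi_P(y)=\mathbb E_B\big[h(C'-P)\,\varphi\big((C'-P)y\big)\big].$$

**Step 3: A pointwise bound on $\psi_P$.** Fix a projection $P$ of rank $j$. A linear change of variables, Fact A.3 and $C'\preceq(\ell+3\theta)B^{-1}$ give
$$\int\psi_P(y)\,dy=\Pr[C'\succ P]\le\Pr\big[\Lambda_j\le\ell+\tfrac1d\big]=:\pi_j.$$
Since the law of $B$ is orthogonally invariant, $\psi_P(y)$ depends only on $\|Py\|$ and $\|y-Py\|$.

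Partition the domain of (8) into at most $4d^6$ sets
$$W_{a,b}=\{z\mid\|z\|\le d+1,\ \ a-\tau\le\|\Pi z\|<a,\ \ b-\tau\le\|z-\Pi z\|<b\},$$
where $a,b\in[\tau,2d]$ are multiples of $\tau$. Let $z\in W_{a,b}$, and let $P$ be an outcome of rank $j$ at $z$. Consider the shell
$$\Sigma=\{y\mid a-\tau\le\|Py\|\le a,\ \ b-\tau\le\|y-Py\|\le b\}.$$
We omit the first condition if $j=0$ and the second if $j=d$.

By (a), each $y\in\Sigma$ has the same two norms as some point within $3\tau$ of $z$. By (∗), $\psi_P\ge\psi_P(z)/2$ on $\Sigma$. Hence $\psi_P(z)\le2\pi_j/\operatorname{vol}\Sigma$, and
$$\operatorname{vol}\Sigma\ge\frac{\tau^2}{ab}\,\omega_j\,\omega_{d-j}\,a^jb^{d-j}.$$
Stirling's formula gives $\omega_j(j+1)^{j/2}=\Omega\big((2\pi e)^{j/2}/\sqrt{j+1}\big)$. With
$$\alpha=\frac{\sqrt{j+1}}a,\qquad\beta=\frac{\sqrt{d-j+1}}b,$$
we conclude that
$$\psi_P(z)\le d^{O(1)}(2\pi e)^{-d/2}\,\pi_j\,\alpha^j\beta^{d-j}.\tag{9}$$

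**Step 4: Integration.** Fix $a$, $b$ and $j$. Then $\alpha,\beta\in[\frac1{2d},\,d^2\sqrt{d+1}]$, so (c) applies. The map
$$T(z)=\alpha\bar\Pi(z)+\beta\big(z-\bar\Pi(z)\big)$$
has Jacobian $\alpha D+\beta(I-D)\succeq\min(\alpha,\beta)I$, and is therefore injective. By (c) and a change of variables,
$$\int_{W_{a,b}}q_j(z)\,\alpha^j\beta^{d-j}\,dz\le2\operatorname{vol}T(W_{a,b}).\tag{10}$$

For $z\in W_{a,b}$, (2) shows that $T(z)$ is within $1/d$ of $y=\alpha\Pi z+\beta(z-\Pi z)$. By (1) and orthogonality, $\|\Pi y\|\le\sqrt{j+1}$ and $\|y\|^2\le d+2$. Thus
$$\|\Pi T(z)\|\le\sqrt j+2,\qquad\|T(z)\|^2\le d+3.$$
The second bound gives $\varphi\ge e^{-3/2}(2\pi e)^{-d/2}$ on $T(W_{a,b})$. The first then gives
$$\operatorname{vol}T(W_{a,b})\le e^{3/2}(2\pi e)^{d/2}\Pr\big[\|\Pi g\|\le\sqrt j+2\big].\tag{11}$$

In (9)–(11) the factors $(2\pi e)^{\pm d/2}$ cancel. So the triple $(a,b,j)$ contributes at most
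$$d^{O(1)}\,\pi_j\Pr\big[\|\Pi g\|\le\sqrt j+2\big]$$
to (8). Summing over $j$ and the polynomially many pairs $(a,b)$ proves the lemma. ∎
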